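# Optimal Robust Kernel PCA Scores and the Price of Masking

Claude

*Autonomous unpublished manuscript*

**Abstract**

Existing guarantees for robust Principal Component Analysis in a feature space need more observations than the effective rank $\sum_j\lambda_j/\lambda_1$, which can be exponentially large or infinite. This paper shows that the scores of Kernel PCA only need a sample size of order $\sum_j\lambda_j^2/\lambda_1^2$. A polynomial time algorithm attains the minimax rate for square integrable kernels, bounded or not, when an adversary replaces a fraction of the sample. Scoring a new observation is strictly harder, because outliers can spoil its score while leaving the kernel matrix of the sample exactly unchanged. The minimax rate of this second problem is determined as well.

Keywords: robust statistics, kernel methods, masking, minimax rate, effective rank.

## 1 Introduction

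Kernel PCA (Schölkopf et al., 1998) summarizes every observation by a few scores, namely the coordinates of its feature vector along the leading principal directions. The directions themselves are rarely available. In practice one plots and clusters the scores, which are computed from the kernel matrix alone.

Debruyne et al. (2008) asked which observations can dominate these scores and how they can be found. They derived the influence function and showed that outliers can hide their own influence, a phenomenon known as masking. As a remedy they proposed Spherical Kernel PCA. Their applications have a few dozen observations in a feature space of enormous dimension. This raises two questions. How accurately can the scores be recovered from such a sample? And can masking always be overcome?

Later theory does not reach this situation. Write $\lambda_1\ge\lambda_2\ge\dots$ for the population eigenvalues and put
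$$r_1=\sum_j\lambda_j/\lambda_1,\qquad r_2=\sum_j\lambda_j^2/\lambda_1^2 .$$
The guarantees of Xu et al. (2010), Jambulapati et al. (2020), Diakonikolas et al. (2023) and Novikov (2025) need a sample size $n$ at least proportional to the dimension. The dimension-free bounds of Abdalla and Zhivotovskiy (2022) and Oliveira and Rico (2024) need $n\gtrsim r_1$. Without outliers, it is known that the trace can be avoided by discarding the diagonal of the kernel matrix (Koltchinskii and Giné, 2000, Abbe et al., 2022) or its diagonal blocks (Yata and Aoshima, 2010). Corrupted rows and columns have been treated for block models and spiked matrices, where the noise entries are independent (Liu and Moitra, 2022, Ivkov and Schramm, 2026). The entries of a kernel matrix are dependent and may have heavy tails.

We answer both questions. For this summary, suppose that a fraction $\epsilon$ of the sample is replaced, that there is a spectral gap, and that the standardized scores of interest are bounded.

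- The minimax mean squared error for the scores of the sample is of order
$$\epsilon+r_2/n .$$
Section 4 gives a polynomial time algorithm attaining it. The kernel may be unbounded and $r_1$ may be infinite. Unbounded scores are covered too, again at the optimal rate. The necessary facts about clean samples are derived in Section 3.
- Masking can be perfect. Section 5.1 constructs outliers that change no entry of the kernel matrix, and yet mislead every kernel based rule for scoring a new observation.
- For centered features with $K(X,X)\le R\lambda_1$ and $n\le R\le\infty$, the minimax error for the first score of a new observation is of order
$$\min\{1,\ r_2/n+\epsilon\min(r_2,R/n)\}.$$
The upper bound is proved in Section 5.2. The factor $\min(r_2,R/n)$ disappears when the outliers are drawn independently of the clean data.

Section 6 gives an RBF example where $r_2<6$ while $r_1$ is exponentially large. There a single outlier destroys both classical and Spherical KPCA.

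## 2 Kernel PCA scores

Let $K$ be a measurable kernel on $\mathcal X$ with feature map $\Phi$ into a separable Hilbert space $\mathcal H$. Let $X,X'$ be independent with distribution $P$, and assume only that $\mathbb EK(X,X')^2<\infty$. The centered kernel is
$$K_c(x,y)=K(x,y)-\mathbb EK(x,X')-\mathbb EK(X,y)+\mathbb EK(X,X').$$
We write $|\cdot|$ for the norm of a vector, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm.

**Definition 1** *Let $\lambda_1\ge\lambda_2\ge\dots\ge0$ be the eigenvalues of the integral operator of $K_c$ on $L^2(P)$, with orthonormal eigenfunctions $\psi_j$. The vector of the first $k$* standardized scores *is $\psi=(\psi_1,\dots,\psi_k)^t$, and $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_k)$. The* tail function *$\omega(\alpha)$ is the integral over $(0,\alpha)$ of the nonincreasing rearrangement of $|\psi(X)|^2$.*

Thus $\omega$ is concave, $\omega(\alpha)\ge k\alpha$ for $\alpha\le1$, and $\mathbb E|\psi(X)|^21_G\le\omega(\alpha)$ for every event $G$ of probability at most $\alpha$. If $|\psi|\le B$ then $\omega(\alpha)\le B^2\alpha$. If $\mathbb E|\psi(X)|^q\le B^q$ with $q>2$, then $\omega(\alpha)\le B^2\alpha^{1-2/q}$. Also $r_2=\mathbb EK_c(X,X')^2/\lambda_1^2$.

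When $\mathbb EK(X,X)<\infty$, the $\lambda_j$ are the eigenvalues of the covariance operator of $\Phi(X)$. Its eigenvectors $e_j$ satisfy $\langle e_j,\Phi(x)-\mathbb E\Phi(X)\rangle=\sqrt{\lambda_j}\psi_j(x)$. The influence function of Debruyne et al. (2008) then suggests why $r_2$ matters. Its squared norm in $\mathcal H$, and the standardized variance of the projection on it, equal
$$\psi_1(z)^2\sum_{j>1}\frac{\lambda_1\lambda_j\psi_j(z)^2}{(\lambda_1-\lambda_j)^2}\qquad\text{and}\qquad\psi_1(z)^2\sum_{j>1}\frac{\lambda_j^2\psi_j(z)^2}{(\lambda_1-\lambda_j)^2}.$$
The first measures the effect of $z$ on the direction $e_1$ and involves $r_1$. The second measures its effect on the scores and involves $r_2$.

**Definition 2** *Let $X_1,\dots,X_n$ be independent with distribution $P$. An $\epsilon$-contaminated sample $z_1,\dots,z_n$ is obtained when an adversary inspects the $X_i$ and replaces at most $\epsilon n$ of them by arbitrary points of $\mathcal X$.*

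Throughout, $n=2N$ and the indices are divided into two fixed halves $I_1,I_2$. We write $\mathbf 1_s$ for the indicator vector of $I_s$, and $D=\mathrm{diag}(\mathbf 1_1-\mathbf 1_2)$. The positive constants $c,C$ may change from line to line.

## 3 Influential observations in a clean sample

With only a second moment, even a clean sample contains observations that dominate the kernel matrix. This section shows that it suffices to downweight about $r_2$ of them.

We use two standard facts (Boucheron et al., 2013, Chapters 11 and 12). Let $(Y_i,Z_i)$ be i.i.d., with $Z_i$ in a separable Hilbert space. Let $g(y,\cdot)$ be $b$-Lipschitz with $g(y,0)=0$, and put
$$S=\sup_{|u|\le1}\frac1N\sum_{i=1}^N\big[g(Y_i,\langle u,Z_i\rangle)-\mathbb Eg(Y,\langle u,Z\rangle)\big]\ge0 .$$
Symmetrization and contraction give
$$\mathbb ES\le2b\sqrt{\mathbb E|Z|^2/N}.\tag{1}$$
If $|g|\le G$ and the summands have variance at most $V^2$, Talagrand's inequality gives, with probability at least $1-e^{-\nu}$,
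$$S\le C\big(\mathbb ES+V\sqrt{\nu/N}+G\nu/N\big).\tag{2}$$

The first lemma combines Gaussian smoothing, as in Catoni and Giulini (2017), with a minimax argument, as in Diakonikolas et al. (2020).

**Lemma 1** *Let $Z_1,\dots,Z_N$ be i.i.d. with $\mathbb E\langle u,Z\rangle^2\le\sigma^2|u|^2$ for all $u$ and $\mathbb E|Z|^2\le v$. Let $v,\Delta,\nu>0$. With probability at least $1-e^{-\nu}$ there is a $w\in[0,1]^N$ such that, for all $u$,*
$$\sum_i(1-w_i)^2\le12\Big(\frac v\Delta+\nu\Big),\qquad\frac1N\sum_iw_i\langle u,Z_i\rangle^2\le(\sigma^2+\Delta)|u|^2,\qquad\frac1N\sum_iw_i|Z_i|^2\le2v .$$

**Proof**

First let the dimension be finite. Put $\beta=2v/\Delta$, $\tau=N\Delta/(\beta+2\nu)$ and
$$F(\theta)=\sum_i\log\big(1+\langle\theta,Z_i\rangle^2/\tau\big)-N\,\mathbb E\langle\theta,Z\rangle^2/\tau .$$
Then $\mathbb Ee^{F(\theta)}\le1$. By Markov's inequality, $\int e^F\,d\mathcal N(0,I/\beta)\le e^\nu$ with probability at least $1-e^{-\nu}$. On this event, Jensen's inequality gives $\int F\,d\mathcal N(u,I/\beta)\le\beta|u|^2/2+\nu$ for every $u$.

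Take $M\succeq0$ with $\mathrm{tr}M\le1$ and average over $u\sim\mathcal N(0,M)$. Then $\langle\theta,Z_i\rangle$ is centered normal with variance $q_i=Z_i^tMZ_i+|Z_i|^2/\beta$. Put $\varphi(q)=\tau\,\mathbb E\log(1+q\xi^2/\tau)$ with $\xi$ standard normal. We obtain
$$\frac1N\sum_i\varphi(q_i)\le\sigma^2\mathrm{tr}M+\frac v\beta+\frac\tau N\Big(\frac\beta2+\nu\Big)=\sigma^2\mathrm{tr}M+\Delta .$$
The function $\varphi$ is increasing and $\varphi(q)\ge q-3q^2/(2\tau)$. The minimum of $wq+\tau(1-w)^2/6$ over $w\in[0,1]$ equals $q-3q^2/(2\tau)$ for $q\le\tau/3$ and is constant afterwards. So this minimum is at most $\varphi(q)$, and
$$\max_M\min_{w\in[0,1]^N}\Big\{\frac1N\sum_i\Big[w_iq_i+\frac\tau6(1-w_i)^2\Big]-\sigma^2\mathrm{tr}M\Big\}\le\Delta .$$
The expression is convex in $w$ and affine in $M$. By the minimax theorem one $w$ serves for all $M$. Taking $M=0$ gives the first and third claims, and $M=uu^t$ with $|u|=1$ gives the second.

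In infinite dimension, apply this to the first $d$ coordinates. The sets of admissible $w$ are compact and decrease with $d$. Hence their intersection is nonempty with probability at least $1-e^{-\nu}$. □

For definiteness we take the admissible $w$ closest to $(1,\dots,1)$. The next lemma shows that such weights hardly disturb averages.

**Lemma 2** *Let $(Y_i,Z_i)$, $i\le N$, be i.i.d. with $|Y|\le b$, $\mathbb E\langle u,Z\rangle^2\le2|u|^2$ and $\mathbb E|Z|^2\le m$. With probability at least $1-e^{-m}$, every $w\in[0,1]^N$ with $\sum_i(1-w_i)^2\le2m$ and $N^{-1}\sum_iw_i\langle u,Z_i\rangle^2\le3|u|^2$ for all $u$ satisfies*
$$\Big|\frac1N\sum_iw_iY_iZ_i-\mathbb E\,YZ\Big|\le Cb\sqrt{m/N}.$$

**Proof**

Put $a=\sqrt{m/N}$ and let $[y]$ denote $y$ clipped to $[-1/a,1/a]$, so that $|y-[y]|\le ay^2$. For $w\in[0,1]$,
$$|wy-[y]|\le w\,|y-[y]|+(1-w)^2/a+(1-w)w|y|\le\tfrac32\big(awy^2+(1-w)^2/a\big).$$
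Fix $|u|\le1$. Replacing $w_i\langle u,Z_i\rangle$ by $[\langle u,Z_i\rangle]$ therefore changes $N^{-1}\sum_iw_iY_i\langle u,Z_i\rangle$ by at most $8ab$. Clipping changes $\mathbb E\,Y\langle u,Z\rangle$ by at most $2ab$. Finally apply (1) and (2) to $g(y,x)=y[x]$, with $G=b/a$, $V^2=2b^2$ and $\nu=m$. □

Now normalize $\lambda_1=1$ and let $K_0(x,y)=K_c(x,y)-\psi(x)^t\Lambda\psi(y)$. Let $E$ be the $n\times n$ matrix with entries $K_0(X_i,X_j)/N$ when $i,j$ lie in different halves, and zero otherwise. For a level $b$, put $\bar\psi=\psi1\{|\psi|\le b\}$, and let $\Psi$ be the $n\times k$ matrix with rows $\bar\psi(X_i)^t/\sqrt n$.

**Lemma 3** *Let $\lambda_k-\lambda_{k+1}\ge\gamma>0$ and $0<\zeta\le1$. There are constants $c,C$, depending only on $k,\gamma,\zeta$, with the following property. Suppose that $Cr_2\le m\le n$ and $\omega(m/n)\le\eta^2\le c$, and put $b^2=8\eta^2n/(\zeta m)$. Then, with probability at least $1-e^{-cm}$,*
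$$\|\Psi^t\Psi-I\|+\|\Psi^tD\Psi\|+\max_s|\Psi^t\mathbf 1_s|/\sqrt n\le C\eta,\tag{3}$$
*and there is a $w\in[0,1]^n$, vanishing where $|\psi(X_i)|>b$, with $\sum_i(1-w_i)^2\le\zeta m$, such that*
$$\|W^{1/2}EW^{1/2}\|\le\lambda_{k+1}+\gamma/4,\qquad\|W^{1/2}EW\Psi\|_F\le C\eta\tag{4}$$
*for every $W=\mathrm{diag}(v)$ with $0\le v\le w$ and $\sum_i(1-v_i)^2\le2m$.*

**Proof**

Put $\alpha=m/n\le\eta^2$. The definition of $\omega$ gives $P(|\psi|>b)\le\zeta\alpha/8$, and hence $\mathbb E|\psi-\bar\psi|^2\le\eta^2$. By Chernoff's bound, at most $\zeta m/4$ indices have $|\psi(X_i)|>b$, except with probability $e^{-cm}$.

The scores have mean zero and identity covariance. By Bernstein's inequality, the averages of $\bar\psi_l\bar\psi_{l'}$ and $\bar\psi_l$ over either half are each within $C(b\sqrt\alpha+b^2\alpha)\le C\eta$ of their means, except with probability $2e^{-m}$. This proves (3).

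Take $\Delta=\gamma^2/32$ and $\nu=\zeta m/96$. Apply Lemma 1 to the vectors $K_0(X_i,\cdot)\in L^2(P)$, $i\in I_1$, with $\sigma=\lambda_{k+1}$ and second moment at most $r_2$. This gives weights on $I_1$. Now condition on the first half, and define
$$Z_j=N^{-1/2}\big(\sqrt{w_i}\,K_0(X_i,X_j)\big)_{i\in I_1},\qquad j\in I_2 .$$
These vectors are i.i.d. with $\mathbb E|Z_j|^2\le2r_2\le m$. An operator and its adjoint have the same norm, so $\mathbb E\langle u,Z_j\rangle^2\le(\lambda_{k+1}^2+\Delta)|u|^2$. A second application of Lemma 1 gives weights on $I_2$ with
$$\frac1N\sum_jw_j\langle u,Z_j\rangle^2\le(\lambda_{k+1}^2+2\Delta)|u|^2\le(\lambda_{k+1}+\gamma/4)^2|u|^2 .$$
This is the first bound in (4), and it persists when weights are decreased.

Since $\mathbb E\psi_l(X_j)Z_j=0$ for $l\le k$, we have $|\mathbb E\bar\psi_l(X_j)Z_j|\le\sqrt2\eta$. Lemma 2 with $Y_j=\bar\psi_l(X_j)$ then gives $|N^{-1}\sum_jv_jY_jZ_j|\le C\eta$ for all $v$ as in the statement. This is the second bound in (4) for the rows in $I_1$.

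Repeat the construction with the halves interchanged. Take the coordinatewise minimum of the two weight vectors, and set it to zero where $|\psi(X_i)|>b$. Then (4) holds, and
$$\sum_i(1-w_i)^2\le72r_2/\Delta+48\nu+\zeta m/4\le\zeta m .$$
Since $m\ge C$, the exceptional probabilities add up to at most $e^{-cm}$. □

## 4 Cross-trimmed KPCA

### 4.1 The algorithm

The algorithm uses only kernel values between the two halves, as in Yata and Aoshima (2010). Deleting observations at random according to their squared scores goes back to Xu et al. (2010), who also gave a kernel version. Trimming a matrix until its eigenvectors are spread out is used by Mohanty et al. (2024) and Ivkov and Schramm (2026).

**Algorithm 1 (Cross-trimmed KPCA)** *Given $z_1,\dots,z_n$, the number $k$ of components and an integer $m\le n/8$. Let $A_{ij}=K(z_i,z_j)/N$ if $i,j$ lie in different halves, and $A_{ij}=0$ otherwise. Start from $J_0=\{1,\dots,n\}$. For $t=0,\dots,m-1$:*

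1. *Let $\Pi_t$ be the orthogonal projection onto the vectors that are supported in $J_t$ and sum to zero on each half. Let $U_t$ contain orthonormal eigenvectors for the $k$ largest eigenvalues of $A_t=\Pi_tA\Pi_t$ on the range of $\Pi_t$. Let $S_t$ be the diagonal matrix of these eigenvalues.*
2. *Let $\ell_i$ be the squared norm of row $i$ of $U_t$. Let $F_t$ consist of the $m$ indices in $J_t$ with the largest $\ell_i$, and put $h_t=\sum_{i\in F_t}\ell_i$.*
3. *Draw $i\in F_t$ with probability $\ell_i/h_t$, and put $J_{t+1}=J_t\setminus\{i\}$.*

*Select the $t$ with the smallest $h_t$. Return the rows $\hat\psi_i^t$ of $\sqrt n\,U_t$, and $\hat\Lambda=S_t$.*

The cost is that of $m$ eigendecompositions. No center, spectral gap or tail bound has to be supplied.

### 4.2 Accuracy of the scores

**Theorem 1** *Let $\lambda_k-\lambda_{k+1}\ge\gamma\lambda_1>0$. There are constants $c,C$, depending only on $k$ and $\gamma$, with the following property. Suppose that $m\ge C(\epsilon n+r_2)$ and $\omega(m/n)\le\eta^2\le c$, and apply Algorithm 1 to an $\epsilon$-contaminated sample. With probability at least $1-e^{-cm}$ there is an orthogonal matrix $O$ such that $\|O\hat\Lambda-\Lambda O\|_F\le C\lambda_1\eta$ and*
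$$\frac1n\sum_{i=1}^n|O\hat\psi_i-\psi(X_i)|^2\le C\eta^2+\frac2n\sum_{i=1}^n|\psi(X_i)|^2\,1\{|\psi(X_i)|^2>\eta^2n/m\}.$$
*The last term has expectation at most $2\eta^2$. It vanishes if $|\psi|\le B$ and $\eta^2=B^2m/n$.*

**Proof**

By scaling, assume $\lambda_1=1$. Put $\kappa=34\sqrt k/\gamma$ and $\zeta=1/(288\kappa^2)$. Work on the event of Lemma 3, and also set $w_i=0$ at the replaced indices. Then
$$\sum_i(1-w_i)^2\le2\zeta m .\tag{5}$$
The weights do not depend on the random draws of the algorithm.

*Step 1: a clean comparison matrix.* Fix $t$ and write $U=U_t$, $S=S_t$. Put $v_i=w_i1\{i\in J_t\}$ and $W=\mathrm{diag}(v)$. Then $\sum_i(1-v_i)^2\le2m$, so (4) applies. Moreover $\mathbf 1_s^tv\ge N-\sqrt{2mN}\ge N/4$.

Let $Q$ project onto the orthogonal complement of $W^{1/2}\mathbf 1_1$ and $W^{1/2}\mathbf 1_2$, and define
$$L=W^{1/2}QW^{1/2},\qquad M=LA_tL .$$
Then $0\preceq L\preceq I$, $L\mathbf 1_s=0$ and $\Pi_tL=L$. For a vector $x$ put $\mu(x)^2=\sum_s(\mathbf 1_s^tx)^2/N$. Since $|(I-Q)W^{1/2}x|^2=\sum_s(\mathbf 1_s^tWx)^2/\mathbf 1_s^tv$, we have
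$$|(I-Q)W^{1/2}x|\le2|(I-W)x|+2\mu(x),\qquad|x-Lx|\le3|(I-W)x|+2\mu(x).$$
Apply this to the columns of $\Psi$, using (3) and $\|(I-W)\Psi\|_F^2\le2mb^2/n$. This gives
$$\|(I-Q)W^{1/2}\Psi\|_F+\|\Psi-L\Psi\|_F\le C\eta .\tag{6}$$
The columns of $U$ have $\mu=0$ and are supported in $J_t$. Hence
$$\beta^2:=\|U-LU\|_F^2\le9\sum_i(1-w_i)^2\ell_i .\tag{7}$$

The matrix $L$ removes the replaced and the truncated indices. It also annihilates the constants on each half, so $K$ may be replaced by $K_c$ in $M=LAL$. Therefore
$$M=L\big(\Psi\Lambda\Psi^t-D\Psi\Lambda\Psi^tD+E\big)L .$$
The first term has rank at most $k$, and the second is negative semidefinite. By (3) and (4),
$$\lambda_1(M)\le3,\qquad\lambda_{k+1}(M)\le\lambda_{k+1}+\gamma/4 .$$
Furthermore
$$LEL\Psi=W^{1/2}Q\big[W^{1/2}EW\Psi-W^{1/2}EW^{1/2}(I-Q)W^{1/2}\Psi\big].$$
Together with (3), (4) and (6), this yields
$$\|M\Psi-\Psi\Lambda\|_F\le C\eta .\tag{8}$$
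The same bound holds for $\Psi_0=\Psi(\Psi^t\Psi)^{-1/2}$, which has orthonormal columns and is within $C\eta$ of $\Psi$. In particular $\lambda_k(M)\ge\lambda_k-\gamma/4>0$ when $c$ is small.

*Step 2: the error is controlled by $\beta$.* Let $\Gamma$ contain the $k$ leading orthonormal eigenvectors of $M$. Let $Y$ be an $n\times k$ matrix with orthonormal columns, and let $T$ be diagonal with entries at least $\lambda_k-\gamma/4$. These entries exceed the remaining eigenvalues of $M$ by at least $\gamma/2$. Arguing column by column,
$$\min_O\|Y-\Gamma O\|_F\le\sqrt2\,\|(I-\Gamma\Gamma^t)Y\|_F\le\frac{2\sqrt2}\gamma\|MY-YT\|_F .\tag{9}$$
By (8), the left side is at most $C\eta$ for $Y=\Psi_0$.

Since $L$ is a contraction and $\lambda_k(M)>0$, the Courant-Fischer theorem gives $\lambda_k(A_t)\ge\lambda_k(M)$. So (9) also applies to $U$ and $S$. Since $DA_tD=-A_t$, the largest eigenvalue $s_1$ of $A_t$ equals $\|A_t\|$.

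Suppose that $\beta\le1/4$. The first column $u$ of $U$ satisfies $3\ge u^tMu\ge s_1(1-2\beta)$, so $s_1\le6$. The identity $MU-US=LA_t(LU-U)+(LU-U)S$ then gives
$$\|MU-US\|_F\le12\beta .\tag{10}$$
Thus the left side of (9) is at most $\kappa\beta$ for $Y=U$. If $\beta>1/4$ this is still true, because that side never exceeds $\sqrt{2k}$. For every $t$ we conclude that
$$\min_O\|U-\Psi O\|_F\le\kappa\beta+C\eta .\tag{11}$$

*Step 3: some $h_t$ is small.* Put $p_t=\sum_{i\in F_t}(1-w_i)^2\ell_i/h_t\le1$. Outside $F_t$ we have $\ell_i\le h_t/m$. By (5) and (7),
$$\beta^2\le9(p_t+2\zeta)h_t .\tag{12}$$
Any $m$ rows of $\Psi$ have Frobenius norm at most $b\sqrt{m/n}\le C\eta$. Hence (11) gives $\sqrt{h_t}\le\kappa\beta+C\eta$. If $p_t\le6\zeta$, then (12) gives $\kappa\beta\le\sqrt{h_t}/2$, and so $h_t\le C\eta^2$.

Let $\xi_t\in[0,1]$ be the value of $(1-w_i)^2$ at the index deleted in step $t$. Its conditional mean is $p_t$. Since $e^{-x}\le1-x/2$ on $[0,1]$,
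$$\mathbb E\exp\sum_t(p_t/2-\xi_t)\le1 .$$
If $p_t>6\zeta$ for all $t$, the exponent exceeds $\zeta m$ by (5). This has probability at most $e^{-\zeta m}$.

*Step 4: the selected step.* Outside this event the selected $t$ has $h_t\le C\eta^2$. Then $\beta\le C\eta\le1/4$ by (12), and $\|U-\Psi O\|_F\le C\eta$ for some $O$ by (11). Since $b^2\ge\eta^2n/m$, this is the bound on the scores. Combining it with (8), (10) and $\|M\|\le6$ gives $\|\Psi(OS-\Lambda O)\|_F\le C\eta$, and (3) gives the bound on $\hat\Lambda$. Finally $P(|\psi|^2>\eta^2n/m)\le m/n$, which bounds the expectation of the last term. □

The error is measured at all $n$ indices, including the deleted and the replaced ones. The components after the $k$th enter only through the gap and $r_2$. Their tails play no role, and neither does the size of $K(x,x)$. For robust recovery of the scores, the distinction between bounded and unbounded kernels is thus immaterial.

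### 4.3 Optimality

With $m$ of order $\epsilon n+r_2$, Theorem 1 and the concavity of $\omega$ give an error of order $\omega(\epsilon+r_2/n)$. No estimator does better.

**Theorem 2** *Let $k=1$, $r\ge2$, $\alpha=\epsilon+r/n$ and $4\alpha\le\eta^2\le1$, and take the linear kernel. For every estimator there is a centered distribution with $\lambda_2\le\lambda_1/2$, $r_2\le r$ and $\omega(\alpha)\le\eta^2$, and an $\epsilon$-contamination, such that with probability at least $1/10$*
$$\min_\pm\frac1n\sum_i\big(\hat\psi_i\pm\psi(X_i)\big)^2\ge c\eta^2 .$$
*Here $c$ is an absolute constant.*

**Proof**

Put $d=\lfloor r\rfloor$, $b=\eta/(2\sqrt\alpha)\ge1$ and $p=\max(\epsilon,d/n)/2\in[\alpha/8,\alpha/2]$. Let $a,\sigma$ be fair signs and $J$ be uniform on $\{1,\dots,d\}$, all independent. Let $f_0,\dots,f_d$ be orthonormal. For $\theta\in\{\pm1\}^d$ define
$$X=\begin{cases}af_0+\frac14\sigma\sqrt d\,f_J&\text{with probability }1-p\quad\text{(ordinary points)},\\ abf_0+\frac14a\theta_J\sqrt{d/p}\,f_J&\text{with probability }p\quad\text{(rare points)}.\end{cases}$$
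The variance along $f_0$ lies in $[1,9/8]$. The covariance on the span of $f_1,\dots,f_d$ is $(2-p)I/16$. The cross covariance is $sf_\theta$, where $f_\theta=d^{-1/2}\sum_j\theta_jf_j$ and $s=b\sqrt p/4$. Note that $\eta^2/512\le s^2\le1/128$.

So $1\le\lambda_1\le2$, the other eigenvalues are at most $1/8$, and $r_2\le1+d/64\le r$. The leading eigenvector is $f_0\cos\phi+f_\theta\sin\phi$, where $s/2\le\tan\phi\le2s$. Neither $\phi$ nor $\lambda_1$ depends on $\theta$. It follows that $|\psi|\le2$ at ordinary points and $|\psi|\le2b$ at rare points, so $\omega(\alpha)\le\eta^2$. At an ordinary point,
$$|\psi(X)|=\lambda_1^{-1/2}\cos\phi+a\sigma\theta_J\,\delta,\qquad\delta=\frac{\sin\phi}{4\sqrt{\lambda_1}}\ge c\eta .$$

Draw $\theta$ uniformly. If there are at most $\epsilon n$ rare points, the adversary replaces all of them by zero. Given that $X_i$ is ordinary, with probability at least $1/2$ the observed sample contains no rare point with $J=J_i$. This follows from Markov's inequality if $p=\epsilon/2$, and from a union bound if $p=d/(2n)$.

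On that event, flipping $\theta_{J_i}$ leaves the data unchanged and moves $|\psi(X_i)|$ by $2\delta$. Hence the expected fraction of indices with $\big||\hat\psi_i|-|\psi(X_i)|\big|\ge\delta$ is at least $(1-p)/4\ge1/5$. For some $\theta$, this fraction is therefore at least $1/10$ with probability at least $1/10$. □

In this construction the choices $b=1$, $b=\sqrt{\log(1/\alpha)}$ and $b=\alpha^{-1/q}$ give a bounded score, a sub-Gaussian score and a score with bounded $q$th moment. So the corresponding rates $\alpha$, $\alpha\log(1/\alpha)$ and $\alpha^{1-2/q}$ are all sharp.

## 5 Scoring new observations

Kernel PCA also provides a score at a new point $x$. We now take $k=1$ and ask how well this can be done.

**Definition 3** *A* kernel rule *is a possibly randomized function $f(x)$ of the kernel matrix of $z_1,\dots,z_n,x$. Its* loss *is $\min_\pm\int(f\pm\psi)^2dP$. The class $\mathcal P(r,R)$ consists of the pairs $(K,P)$ with $\lambda_2\le\lambda_1/2$, $r_2\le r$, and almost surely $K_c=K$, $|\psi|\le2$ and $K(X,X)\le R\lambda_1$.*

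In this section $r\ge2$, $8\le n\le R\le\infty$, $\epsilon\le1/2$, and $\epsilon n$ is an integer. The range $R\ge n$ is the one where a single observation can carry as much variance as the first component. We put
$$\rho=\min\{1,\ r/n+\epsilon\min(r,R/n)\}.$$

### 5.1 Perfect masking

**Theorem 3** *There is a pair in $\mathcal P(r,R)$ and an $\epsilon$-contamination satisfying*
$$K(z_i,z_j)=K(X_i,X_j)\qquad\text{for all }i,j,$$
*under which every kernel rule has loss at least $c\min(1,\epsilon r,\epsilon R/n)$ with probability at least $1/24$. Moreover, for every kernel rule there is a pair in $\mathcal P(r,R)$ and an $\epsilon$-contamination giving loss at least $c\rho$ with that probability. Here $c$ is an absolute constant.*

**Proof**

For the first claim we may assume that $\epsilon\ge1/n$. If $R=\infty$, replace it by $rn$. Put
$$d=\lceil4/\epsilon\rceil\le5/\epsilon,\qquad\mu=\tfrac1{40}\min(1,\epsilon r,\epsilon R/n)^{1/2},\qquad S=R/2 .$$

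*The distribution.* Take the linear kernel and orthonormal vectors $f_0,\dots,f_d,g_1,\dots,g_{d'}$, with $d'$ sufficiently large. Let
$$X=af_0+a\sigma\sqrt{\mu d}\,f_J+\sqrt S\,G .$$
Here $a$ is a fair sign, $\sigma$ is a sign with mean $1/2$, $J$ is uniform on $\{1,\dots,d\}$, and $G$ is uniform on $\{\pm g_1,\dots,\pm g_{d'}\}$. All four are independent. Then $\mathbb EX=0$, and $|X|^2=1+\mu d+S\le R$ is constant.

Put $\bar f=d^{-1/2}\sum_{j\ge1}f_j$. On the span of $f_0$ and $\bar f$ the covariance is
$$\begin{pmatrix}1&\sqrt\mu/2\\ \sqrt\mu/2&\mu\end{pmatrix}.$$
The remaining eigenvalues are $\mu$ and $S/d'$. Thus $1\le\lambda_1\le1+\mu$, $\lambda_2\le1/2$ and $r_2\le1+d\mu^2+S^2/d'\le r$. The leading eigenvector is $f_0\cos\phi+\bar f\sin\phi$, with $\sqrt\mu/2\le\tan\phi\le\sqrt\mu$. Therefore
$$|\psi(X)|=\lambda_1^{-1/2}\cos\phi+\sigma\delta\le2,\qquad\delta=\sqrt{\mu/\lambda_1}\,\sin\phi\ge\mu/4 .\tag{13}$$
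So the pair belongs to $\mathcal P(r,R)$.

*The outliers.* The adversary draws an independent copy $(J',\sigma')$ of $(J,\sigma)$. Let $q$ be the number of indices with $J_i=J'$. Nothing is changed unless $1\le q\le\epsilon n$ and $G_1,\dots,G_n$ are orthogonal. In that case define
$$v=f_0-S^{-1/2}\sum_{i=1}^na_iG_i,\qquad u=q^{-1/2}\sum_{i:J_i=J'}a_i\sigma_iG_i,\qquad\beta=\sigma'\mu d\sqrt{q/S}.$$
Then $|u|=1$, $|v|^2\le3$, and for all $i$
$$\langle v,X_i\rangle=0,\qquad\langle u,X_i\rangle=\sqrt{S/q}\;a_i\sigma_i1\{J_i=J'\}.$$
Also $|\beta v|\le5\sqrt6\,\mu/\sqrt{\epsilon R/n}<\sqrt2-1$. So $|\beta v-\kappa u|^2-2\kappa$ is nonnegative at $\kappa=0$ and negative at $\kappa=1$. Choose a zero $\kappa$, and set
$$y=\beta v-\kappa u,\qquad z_i=X_i+\langle u,X_i\rangle y .$$
Only $q$ observations are changed. Since $\langle y,X_j\rangle=-\kappa\langle u,X_j\rangle$,
$$\langle z_i,z_j\rangle-\langle X_i,X_j\rangle=\langle u,X_i\rangle\langle u,X_j\rangle\,(|y|^2-2\kappa)=0 .$$

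*The new observation.* Let $X$ be a new point, with variables $a,\sigma,J,G$. If $G$ is orthogonal to all $G_i$, then $\langle y,X\rangle=\beta a$, and
$$\langle z_i,X\rangle=aa_i\Big[1+\mu d\,\sigma_i\big(\sigma1\{J_i=J\}+\sigma'1\{J_i=J'\}\big)\Big].\tag{14}$$
This also holds when $q=0$.

Consider the event that $G,G_1,\dots,G_n$ are orthogonal, that each of $J,J'$ occurs at most $\epsilon n$ times among the $J_i$, and that $\sigma\ne\sigma'$. Each count has mean $n/d\le\epsilon n/4$, and $\sigma\ne\sigma'$ has probability $3/8$. For large $d'$ the event therefore has probability at least $1/6$.

Interchanging $(J,\sigma)$ and $(J',\sigma')$ preserves the joint distribution and this event. By (14) it also preserves the kernel matrix of $z_1,\dots,z_n,X$. By (13) it moves $|\psi(X)|$ by $2\delta$. Hence $\big||f(X)|-|\psi(X)|\big|\ge\delta$ with probability at least $1/12$. With probability at least $1/24$, the conditional probability of this over $X$ is at least $1/24$, and then the loss is at least $\delta^2/24$. This proves the first claim.

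It remains to obtain the term $\min(1,r/n)$. Use the construction of Theorem 2 with $\epsilon=0$, $b=1$, and $\min(r,n/4)$ in place of $r$. It has $|X|^2\le1+n/8\le R$, so it lies in $\mathcal P(r,R)$. The flipping argument given there applies unchanged to a new ordinary point. □

These outliers are invisible to every diagnostic computed from the kernel matrix of the sample, including the plot based on Spherical KPCA. The kernel in the construction is even bounded. Access to the feature vectors would not help either: after a uniformly random rotation of the construction, they carry no more information than their inner products.

### 5.2 An optimal rule

We need one more fact about clean samples. Its proof adapts the barrier method of Batson et al. (2012) and Srivastava and Vershynin (2013). Subtracting $1/u$ from the resolvent removes the trace from the estimate.

**Lemma 4** *Let $x_1,\dots,x_n$ be i.i.d. in $\mathcal H$ with $|x_i|^2\le R$, where $n\le R<\infty$. Suppose that $\Sigma=\mathbb E\,x_i\otimes x_i$ satisfies $\|\Sigma\|\le1$ and $\mathrm{tr}\,\Sigma^2\le r$. Then one can omit a set of indices of expected size at most $r$, such that the remaining ones satisfy $\|\sum_ix_i\otimes x_i\|\le8R$.*

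**Proof**

We process the points in order. Let $S_i$ be the sum of $x_j\otimes x_j$ over the points kept among the first $i$. We maintain $\|S_i\|<u_i=4R+4i$. Define
$$T_i(u)=(uI-S_i)^{-1}-I/u\succeq0,\qquad\varphi_i=\mathrm{tr}\big(\Sigma\,T_i(u_i)\big),$$
so that $\varphi_0=0$. Write $T=T_i(u_{i+1})$ and $G=T+I/u_{i+1}$. For $0\le s<u$, the function $e(u)=(u-s)^{-1}-u^{-1}$ satisfies $-e'\ge e^2$. Hence
$$\mathrm{tr}(\Sigma T)\le\varphi_i-4\,\mathrm{tr}(\Sigma T^2).\tag{15}$$

Keep $x=x_{i+1}$ if $\langle x,Tx\rangle\le1/4$. In that case $\langle x,Gx\rangle\le1/2$, so $\|S_{i+1}\|<u_{i+1}$. Whether $x$ is kept or not, the Sherman-Morrison formula gives $\varphi_{i+1}\le\mathrm{tr}(\Sigma T)+2\langle x,G\Sigma Gx\rangle$. The conditional mean of the last term is
$$2\|\Sigma^{1/2}G\Sigma^{1/2}\|_F^2\le4r/u_{i+1}^2+4\,\mathrm{tr}(\Sigma T^2).$$
With (15) this gives $\mathbb E\varphi_i\le nr/(4R^2)$ for all $i\le n$. By Markov's inequality and (15), each point is omitted with probability at most $nr/R^2\le r/n$. Finally $u_n\le8R$. □

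**Theorem 4** *For every $\delta>0$ there is a polynomial time kernel rule, depending on $\epsilon,r,R$, with the following property. For every pair in $\mathcal P(r,R)$ and every $\epsilon$-contamination, its loss is at most $C\rho$ with probability at least $1-\delta$. The constant $C$ depends only on $\delta$.*

**Proof**

The zero rule has loss one, so we may assume that $\rho$ is small. Normalize $\lambda_1=1$. Each probabilistic bound below holds with probability at least $1-\delta/4$ when its constant is large enough.

Run Algorithm 1 with $m=\lceil C(\epsilon n+r)\rceil$, so that $m/n\le C\rho$. Clip the scores to $[-2,2]$ and call them $a_i$. By Theorem 1, after a choice of sign for $\psi$,
$$\frac1n\sum_i(a_i-\psi(X_i))^2\le C\rho,\qquad|\hat\lambda_1-1|\le C\sqrt\rho .\tag{16}$$

*The clean terms.* Put $Z_i=K(X_i,\cdot)\in L^2(P)$. Then $\mathbb E\langle u,Z\rangle^2\le|u|^2$, $\mathbb E|Z|^2\le r$ and $\mathbb E\psi(X)Z=\psi$. Fix $s>0$. We claim that
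$$\Big|\frac1n\sum_ic_iZ_i-\psi\Big|\le s+C\sqrt{r/n}\tag{17}$$
simultaneously for all coefficients $c_i\in[-2,2]$ with $n^{-1}\sum_i(c_i-\psi(X_i))^2\le s^2$.

Indeed, $\mathbb E|n^{-1}\sum_i\psi(X_i)Z_i-\psi|^2\le4r/n$. The function $g(y)=\max_{|x|\le4}\{xy-x^2/(2s)\}$ is 4-Lipschitz and satisfies $0\le g(y)\le sy^2/2$. For $|u|\le1$,
$$\frac1n\sum_i(c_i-\psi(X_i))\langle u,Z_i\rangle\le\frac s2+\frac1n\sum_ig(\langle u,Z_i\rangle).$$
Now (1) and Markov's inequality give (17). We use it with $s^2=C\rho$.

*The case $r\le R/n$.* Put $q=\epsilon n$. Given $x$, discard the $2q$ indices with the largest $|K(z_i,x)|$, and set
$$f(x)=\frac1{n\hat\lambda_1}\sum_{i\text{ retained}}a_iK(z_i,x).$$
We compare the sum with the sum over all unreplaced indices. They coincide if $q=0$. Otherwise let $V(x)=\sum_iK(X_i,x)^2$. At least $q$ discarded indices are unreplaced, so every retained kernel value is at most $\sqrt{V(x)/q}$ in absolute value. The retained outliers thus contribute at most $2\sqrt{qV(x)}$. By the Cauchy-Schwarz inequality, the discarded clean terms contribute at most $2\sqrt{2qV(x)}$.

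After division by $n$, the difference has squared $L^2(P)$ norm at most $25qn^{-2}\int V\,dP$. The expectation of this bound is at most $25\epsilon r$. Markov's inequality, (16), and (17) with $c_i=a_i1\{i\text{ unreplaced}\}$ finish this case.

*The case $r>R/n$.* Let $\Omega$ be the kernel matrix of the sample. Choose $w\in[0,1]^n$ with $\sum_i(1-w_i)\le m$ to minimize
$$\Big\|\sum_iw_i\Phi(z_i)\otimes\Phi(z_i)\Big\|=\big\|\Omega^{1/2}\mathrm{diag}(w)\,\Omega^{1/2}\big\| .$$
This is a semidefinite program. By Markov's inequality, the indicator of the unreplaced points kept in Lemma 4 is feasible, so the value is at most $8R$. Set
$$f(x)=\frac1{n\hat\lambda_1}\sum_iw_ia_iK(z_i,x).$$
The unreplaced terms are covered by (17), with $c_i=w_ia_i1\{i\text{ unreplaced}\}$. The outliers contribute $\langle h,\Phi(x)\rangle/\hat\lambda_1$, where $h=n^{-1}\sum_{i\text{ replaced}}w_ia_i\Phi(z_i)$. Since the features are centered and $\lambda_1=1$,
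$$\int\langle h,\Phi(x)\rangle^2dP(x)\le|h|^2\le n^{-2}\cdot4\epsilon n\cdot8R=32\,\epsilon R/n .$$
Together with (16), this finishes the proof. □

### 5.3 Independent outliers

The outliers of Theorem 3 are tailored to the clean sample. This is essential, as the next result shows. A separation between tailored and independent outliers was found earlier for mean testing by Canonne et al. (2023).

**Corollary 1** *Suppose that $\lambda_2\le\lambda_1/2$, $|\psi|\le2$ and $r_2\le r$. Let the $z_i$ be i.i.d. from $(1-\epsilon)P+\epsilon P'$, with $P'$ arbitrary. Then there is a polynomial time kernel rule with expected loss at most $C(\epsilon+(r+\log n)/n)$, where $C$ is an absolute constant.*

**Proof**

Take $m=\lceil C(\epsilon n+r+\log n)\rceil$. We may assume that $m/n$ is small. Run Algorithm 1 and clip the scores to $[-2,2]$. Given $x$, replace a uniformly chosen $z_i$ by $x$ and do the same again. Choose the sign of the second score vector so that its inner product with the first is nonnegative, and return its $i$th entry.

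Let $x\sim P$. By Chernoff's bound and Theorem 1, both runs have mean squared error at most $Cm/n$, except with probability $C/n$. In that case the two signs are aligned correctly. The exceptional event contributes at most $C/n$ to the expected loss.

Given $i$, the second sample is distributed as the first one conditioned on observation $i$ being clean. Since $i$ is uniform, the expected squared error of entry $i$ is at most $(1-\epsilon)^{-1}$ times the expected mean squared error of the first run. This is at most $Cm/n$. □

## 6 Example

Consider strings in $\{\pm1\}^{s+s^2}$, with $s\ge3$. The first $s$ symbols all equal a fair sign $a$, which labels two clusters. The other $s^2$ symbols $x_l$ are independent fair signs. Take the RBF kernel $K(x,x')=\exp(-|x-x'|^2/(2s))$. With $\tau=\tanh1$ and $t=\tanh(1/s)$, it is proportional to
$$(1+\tau aa')\prod_{l=1}^{s^2}(1+tx_lx_l').$$
Expanding the product diagonalizes the integral operator. We find $\psi_1=a$, $\lambda_2/\lambda_1=t/\tau<1/2$, and
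$$r_2=\frac{(1+\tau^2)(1+t^2)^{s^2}-1}{\tau^2}<6,\qquad r_1\ge(1+t)^{s^2}\ge e^{s-1/2}.$$
Bounds in terms of $r_1$ thus need about $e^s$ observations. By Theorem 1, Algorithm 1 recovers the labels with mean squared error of order $\epsilon+1/n$, uniformly in $s$.

Now fix $n\ge6$ and replace one observation by a copy of another. As $s\to\infty$ the feature vectors become orthonormal, apart from the duplicated pair. Consider the limit of the centered kernel matrix for classical KPCA, and of the sphered one for Spherical KPCA. In both, the contrasts among the other $n-2$ observations have eigenvalue at most $4/3$. The contrast between the pair and the rest has eigenvalue at least $5/3$. So in the limit both methods give the same first score to all $n-2$ other observations, whatever their labels.

## 7 Conclusion

The sample size needed for robust Kernel PCA scores is governed by $r_2$, and Algorithm 1 attains the optimal error $\omega(\epsilon+r_2/n)$. For a new observation, outliers that leave no trace in the kernel matrix multiply the contamination term by $\min(r_2,R/n)$. This factor is both unavoidable and attainable.

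The rates are sharp for a fixed number of components and a fixed relative gap. We have not optimized the constants or the tolerated fraction of outliers. Unlike Spherical KPCA, the algorithm needs one tuning parameter, the trimming number $m$. The rate for new observations was established for a bounded first score and centered features.
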